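# Uniform Restarts Beyond Small Perturbations: The Spectral Gap on Clustered and Barabási–Albert Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The random walk with uniform restarts joins all pairs of the $n$ nodes of a graph by edges of weight $\alpha/n$. Avrachenkov, Ribeiro and Towsley computed its second eigenvalue exactly on regular graphs, and to first order in $\alpha$ on other graphs. For two weakly linked clusters of the same average degree $\bar d$, they found that restarts multiply this eigenvalue by about $1-\alpha/\bar d$. We extend that theorem, with explicit errors, to every $\alpha>0$ and any number of connected clusters of arbitrary average degrees. We then obtain an exact law for the Barabási–Albert graph, in the Bollobás–Riordan version with $m\ge2$ edges per node. For fixed $0\le\alpha\le\max\{10,3\sqrt m\}$, the second eigenvalue converges in probability to $2\sqrt m/(m+1+\alpha)$ if $\alpha\le m-1$, and to $1/\sqrt{1+\alpha}$ otherwise. The order $\sqrt m$ of this range is optimal. The case $\alpha=0$ is an analogue of Friedman's theorem for preferential attachment.

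**Key-words:** Random Walk, Uniform Restart, Spectral Gap, Clustered Graph, Preferential Attachment

## 1 Introduction

A random walk is a cheap way to sample a large network, but it can be slow to forget where it started. Avrachenkov, Ribeiro and Towsley [3] proposed the *random walk with uniform restarts* (RWuR) as a remedy. At a node $x$ of degree $d_x$, it jumps to a uniformly chosen node with probability $\alpha/(d_x+\alpha)$. Otherwise it follows a random edge.

Let $G=(V,E)$ be an undirected graph with $n$ nodes, none isolated. Let $A$ be its adjacency matrix, $d$ its degree vector, $D=\mathrm{diag}(d)$ and $D_\alpha=D+\alpha I$. The transition matrix of RWuR is

$$\hat P=D_\alpha^{-1}\Big(A+\frac\alpha n\underline1\,\underline1^T\Big).$$

Its eigenvalues are $1=\hat\lambda_1(\alpha)\ge\dots\ge\hat\lambda_n(\alpha)$, and its spectral gap is $\delta=1-\hat\lambda_2(\alpha)$. We write $\lambda_2=\hat\lambda_2(0)$.

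On a regular graph of degree $\bar d$,

$$\hat\lambda_2(\alpha)=\frac{\bar d}{\bar d+\alpha}\,\lambda_2 \tag{1}$$

by [3, Theorem 2.1]. For a general graph, [3, Theorem 2.2] gives the first-order term in $\alpha$ in terms of the Fiedler vectors. From it, [3, Theorem 2.3] derives (1) to first order for two weakly linked clusters with the same average degree $\bar d$. The remainders in these expansions depend on the graph in an unspecified way. They therefore say nothing about a fixed $\alpha$ on a growing network.

*This work removes the assumption that $\alpha$ tends to zero.* Theorem 2.1 is a non-asymptotic form of the two-cluster theorem, and it allows several connected clusters with unequal average degrees. *Our main result, Theorem 2.2, gives the exact limit of $\hat\lambda_2(\alpha)$ on the Barabási–Albert graph with $m\ge2$, for $\alpha\le\max\{10,3\sqrt m\}$.* This is the scale-free model from which the synthetic network in [3] is built. If also $\alpha\le m-1$, then (1) holds in the limit, but with $m+1$ in place of the average degree $2m$.

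Avrachenkov and Bogdanov [2] gave conditions under which a sufficiently small $\alpha$ increases the gap. They also proved $\delta\ge\alpha/(d_{\max}+\alpha)$, a bound that tends to zero on scale-free graphs. Mihail, Papadimitriou and Saberi [14] showed that preferential attachment graphs with $m\ge2$ have conductance, and hence spectral gap, bounded away from zero. We are not aware of an earlier determination of the limit, even for $\alpha=0$. For random regular graphs the limit is given by Friedman's theorem [10].

The matrix $\hat P$ also appears in regularized spectral clustering. Le, Levina and Vershynin [13] proved concentration up to constant factors for graphs with independent edges. Dall'Amico, Couillet and Tremblay [8] related the value $1/\sqrt{1+\alpha}$ to the Bethe Hessian of [15], which is analyzed on block models in [9, 17]. These results do not cover preferential attachment.

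### Spectral Gap and Estimation Error

Compare the asymptotic variance of an average along a reversible chain with that of independent samples from its stationary distribution. The largest possible ratio is $(2-\delta)/\delta$ [1, Chapter 4]. In the setting of Theorem 2.2(a) with $\alpha\le m-1$, this ratio therefore converges to

$$\frac{(\sqrt m+1)^2+\alpha}{(\sqrt m-1)^2+\alpha}.$$

## 2 The spectral gap at a fixed restart weight

For $Y\subseteq V$, let $\mathrm{vol}(Y)$ be the sum of the degrees in $Y$ and $e(Y)$ the number of edges inside $Y$. For a vector $f$ with arithmetic mean $\bar f$ and a weight vector $b\ge0$, put

$$\mathcal E(f)=\sum_{xy\in E}(f_x-f_y)^2,\qquad \mathcal V_b(f)=\min_{c\in\mathbb R}\sum_x b_x(f_x-c)^2 .$$

Note that $\mathcal V_{b+b'}\ge\mathcal V_b+\mathcal V_{b'}$. By reversibility,

$$\delta=\min_{f\text{ nonconstant}}\frac{\mathcal E(f)+\alpha\mathcal V_{\underline1}(f)}{\mathcal V_{d+\alpha\underline1}(f)}. \tag{2}$$

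We begin with clustered graphs. Partition $V$ into $q\ge2$ connected clusters $C_i$, with sizes $n_i$ and average degrees $\bar d_i=\mathrm{vol}(C_i)/n_i$. Suppose that at most $\varepsilon\,\mathrm{vol}(C_i)$ edges leave each $C_i$. Let $\tau\ge1$ be such that, for each $i$,

$$\sum_{x\in C_i}d_xg_x^2\le\tau\sum_{xy\in E,\ x,y\in C_i}(g_x-g_y)^2\qquad\text{whenever }\sum_{x\in C_i}g_x=0 . \tag{3}$$

Such a $\tau$ exists because the clusters are connected. Let $\delta^*$ be the spectral gap of the $q$-state chain

$$P^*_{ij}=\frac{\bar d_i\mathbf 1(i=j)+\alpha n_j/n}{\bar d_i+\alpha}.$$

**Theorem 2.1** *For every such partition and every $\alpha>0$,*

$$\frac{\delta^*}{1+\tau\delta^*}\le\delta\le\delta^*+2\varepsilon .$$

**Proof.** This is a decomposition argument in the spirit of [12]. Write $\mathcal V=\mathcal V_{d+\alpha\underline1}$. The gap $\delta^*$ is the minimum of $\alpha\mathcal V_{\underline1}(F)/\mathcal V(F)$ over nonconstant $F$ that are constant on each cluster. For such $F$, the inequality $(F_x-F_y)^2\le2(F_x-c)^2+2(F_y-c)^2$ gives $\mathcal E(F)\le2\varepsilon\mathcal V(F)$. The upper bound follows from (2).

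Now write any $f$ as $F+g$, where $F$ is the arithmetic mean of $f$ on each cluster. Then $\mathcal V_{\underline1}(f)=\mathcal V_{\underline1}(F)+\|g\|^2$, and (3) gives $\mathcal V(g)\le\tau(\mathcal E(f)+\alpha\|g\|^2)$. By the triangle and Cauchy–Schwarz inequalities,

$$\mathcal V(f)\le\Big(\sqrt{\mathcal V(F)}+\sqrt{\mathcal V(g)}\Big)^2\le\Big(\frac1{\delta^*}+\tau\Big)\big(\mathcal E(f)+\alpha\mathcal V_{\underline1}(f)\big).\qquad\square$$

If all $\bar d_i$ equal $\bar d$, then $\delta^*=\alpha/(\bar d+\alpha)$. The same test functions give $1-\lambda_2\le2\varepsilon$, so

$$\Big|\hat\lambda_2(\alpha)-\frac{\bar d}{\bar d+\alpha}\lambda_2\Big|\le\tau\Big(\frac{\alpha}{\bar d+\alpha}\Big)^2+2\varepsilon .$$

This is [3, Theorem 2.3] with an explicit remainder. (There the average degrees omit the edges between clusters, which changes $\delta^*$ by $O(\varepsilon)$.) For two clusters with arbitrary average degrees,

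$$\delta^*=\frac{n_2}{n}\,\frac{\alpha}{\bar d_1+\alpha}+\frac{n_1}{n}\,\frac{\alpha}{\bar d_2+\alpha}.$$

We next consider the Barabási–Albert graph $G_n$, as defined by Bollobás and Riordan [5]. Nodes $1,\dots,n$ arrive in order, and each sends $m$ edges, one after another. Each edge chooses uniformly among all half-edges present, including its own first half, and ends at the node carrying the chosen half-edge. Multiple edges are kept, and a loop at $x$ adds $2$ to both $d_x$ and $A_{xx}$. Define

$$\Lambda_m(\alpha)=\begin{cases}\dfrac{2\sqrt m}{m+1+\alpha},&0\le\alpha\le m-1,\\[3mm]\dfrac1{\sqrt{1+\alpha}},&\alpha\ge m-1,\end{cases}$$

and

$$\mu_m(\alpha)=\frac{\alpha}{2m(2m+\alpha)}\sum_{k\ge m}p_k\frac{(k-2m)^2}{k+\alpha},\qquad p_k=\frac{2m(m+1)}{k(k+1)(k+2)}.$$

Limits and $o(\cdot)$ terms for random quantities are meant in probability as $n\to\infty$.

**Theorem 2.2** *Fix $m\ge2$ and $\alpha\ge0$, and consider RWuR on $G_n$.*

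*(a) If $\alpha\le\max\{10,3\sqrt m\}$, then $\hat\lambda_2(\alpha)\to\Lambda_m(\alpha)$. In particular, $\lambda_2\to2\sqrt m/(m+1)$.*

*(b) For every $\alpha\ge0$, we have $\hat\lambda_3(\alpha)\to\Lambda_m(\alpha)$, $\hat\lambda_n(\alpha)\to-\Lambda_m(\alpha)$, and*

$$|\hat\lambda_2(\alpha)-\mu_m(\alpha)|\le\Lambda_m(\alpha)+o(1).$$

**Proof.** See the Appendix. □

Part (b) shows that the range in (a) has the right order in $m$. We have $\sum_{k\ge4m}p_k\ge1/16$. If $\alpha\le2m$ and $k\ge4m$, then $(k-2m)^2/(k+\alpha)\ge2m/3$. Hence $\mu_m(\alpha)\ge\alpha/(192m)$ for $\alpha\le2m$. For large $m$ and $800\sqrt m\le\alpha\le2m$, this exceeds $4/\sqrt m>2\Lambda_m(\alpha)$, so the conclusion of (a) fails.

The two theorems together describe networks of scale-free clusters, with an error independent of the size of the network.

**Corollary 2.3** *Fix $\alpha>0$, $q\ge2$ and $m_1,\dots,m_q\ge m\ge2$. Take disjoint Barabási–Albert graphs with parameters $m_i$ and sizes $n_i\to\infty$. Add any matching of $o(\min_i n_i)$ edges between different graphs. Then*

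$$-o(1)\le\frac1\delta-\frac1{\delta^*}\le\frac{3(m+1)}{(\sqrt m-1)^2}+o(1).$$

**Proof.** Consider the $i$th graph before the matching is added. Let $g$ have sum zero and degree-weighted mean $p$. Then $\|g\|^2+n_ip^2=\sum_x(g_x-p)^2\le\mathcal V_d(g)/m_i$. Therefore

$$\sum_x(d_x+1)g_x^2=\mathcal V_d(g)+2m_in_ip^2+\|g\|^2\le3\mathcal V_d(g)\le\frac{3\mathcal E(g)}{1-\lambda_2}.$$

By Theorem 2.2(a), inequality (3) holds with $\tau=3(m+1)/(\sqrt m-1)^2+o(1)$. Since $\varepsilon\to0$ and $\delta^*\ge\alpha/(\max_i\bar d_i+\alpha)$, Theorem 2.1 gives the result. □

## 3 Numerical Values

The table evaluates the limits in Theorem 2.2(a) for $m=5$. This corresponds to the component of average degree $10$ in the experiments of [3], all of which use $\alpha\le10$. The entries come from the formulas and are not simulations.

| $\alpha$ | 0 | 0.1 | 1 | 4 | 10 |
|---|---|---|---|---|---|
| Limit of $\delta$ | 0.255 | 0.267 | 0.361 | 0.553 | 0.698 |
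| Gap suggested by (1) with $\bar d=10$ | 0.255 | 0.262 | 0.322 | 0.468 | 0.627 |
| Limit of $(2-\delta)/\delta$ | 6.85 | 6.49 | 4.54 | 2.62 | 1.86 |

We prove no rate of convergence. Our lower bound on $\hat\lambda_2$ comes from rare subtrees, so graphs of moderate size may have a larger gap than the limit.

## 4 Conclusions and Future Work

For small restart weights, the gap of a graph with weakly linked, internally well-connected clusters is governed by the sizes and average degrees of those clusters. On a single Barabási–Albert graph with $m\ge2$, the relevant degree is instead $m+1$. There the limiting gap is explicit for $\alpha\le\max\{10,3\sqrt m\}$.

For larger $\alpha$, at most one nontrivial eigenvalue separates from $[-\Lambda_m(\alpha),\Lambda_m(\alpha)]$. We have only bounded that eigenvalue. Its exact limit, and the value of $\alpha$ at which it separates, remain open.

## Appendix: Proof of Theorem 2.2

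For the upper bounds, we follow the growth of the graph and keep a quadratic form positive by adding diagonal weights of total mass $o(n)$. The weights are controlled by a barrier potential. This idea is due to Batson, Spielman and Srivastava [4] and was used with random updates in [16]. A resolvent is also followed along a random graph process in [11]. We then remove the weights with the IMS localization formula [7]. The lower bounds come from explicit subtrees.

Write $\Lambda=\Lambda_m(\alpha)$ and set

$$h=\min\{m^{-1/2},(1+\alpha)^{-1/2}\},\qquad\beta=1/h-\Lambda .$$

In both ranges of $\alpha$, direct substitution gives

$$0<h\le\Lambda<1,\qquad\beta>0,\qquad\beta=\Lambda(m+\alpha)-mh\ge\Lambda\alpha,\qquad\Lambda h\le\frac1{1+\alpha}. \tag{4}$$

For $\sigma\in\{1,-1\}$, let $H=\Lambda D_\alpha-\sigma A$. Orient each edge away from its sender, so that $x$ has out-degree $m$ and in-degree $d_x-m$. We write w.h.p. for "with probability tending to one".

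### A.1 Small subgraphs

**Lemma A.1** *For every vector $g$, with $Y_s=\{x:g_x^2>s\}$,*

$$g^THg\ge\beta\int_0^\infty\big(|Y_s|-e(Y_s)\big)\,ds .$$

**Proof.** We have $h(\Lambda+\beta)=1$. Also $(h+\beta)\Lambda\ge1$, because $h+1/h\ge\Lambda+1/\Lambda$. So every edge $x\to y$ satisfies

$$2|g_xg_y|\le hg_x^2+\Lambda g_y^2+\beta\min\{g_x^2,g_y^2\}.$$

Sum over the edges and use $mh+\Lambda(d_x-m)=\Lambda(d_x+\alpha)-\beta$. This gives

$$g^THg\ge\beta\Big(\sum_xg_x^2-\sum_{xy\in E}\min\{g_x^2,g_y^2\}\Big),$$

and the right side equals the stated integral. □

We use two published facts about $G_n$.

- For each fixed $k\ge m$, the fraction of nodes of degree $k$ tends to $p_k$ [6]. Note that $\sum_kkp_k=2m$.
- Take a uniform perfect matching of $\{1,\dots,2mn\}$, cut the line after every $m$th right endpoint, and contract each resulting interval to a node. The resulting graph has the law of $G_n$ [5].

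Call a copy of an oriented tree in $G_n$ *clean* if every edge of $G_n$ whose head lies in the copy is an edge of the copy. Clean copies are induced, and disjoint clean copies are not adjacent.

**Lemma A.2** *Fix $\eta>0$ and an integer $\ell\ge0$.*

*(a) For some $c>0$, w.h.p. the $\ell$-neighborhood of every set of at most $cn$ nodes has volume at most $\eta n$.*

*(b) For some $c>0$, w.h.p. every $Y$ with $\mathrm{vol}(Y)\le cn$ satisfies $e(Y)\le|Y|+\eta\,\mathrm{vol}(Y)$.*

*(c) Choose $x$ with probability $d_x/(2mn)$. The ball of radius $\ell$ about $x$ has volume bounded in probability, and w.h.p. it induces a tree.*

*(d) Let $T$ be a finite oriented tree with out-degrees at most $m$. For some $c>0$, w.h.p. $G_n$ contains at least $cn$ disjoint clean copies of $T$.*

**Proof.** (a) The total degree is $2mn$ and $\sum_kkp_k=2m$. So for large fixed $\Delta$, w.h.p. the nodes of degree above $\Delta$ have volume at most $\eta n/2$. This proves the case $\ell=0$, with $c=\eta/(2\Delta)$. The $1$-neighborhood of $Y$ has at most $2\,\mathrm{vol}(Y)$ nodes, so the general case follows by induction.

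(b) Let $N=mn$ and $s\le N$. In the matching description, a set of $k$ nodes with volume $s$ is a family of $k$ disjoint intervals of total length $s$. There are at most $\binom{2N}{k}2^s$ such families. A given set of $s$ points contains at least $j$ matched pairs with probability at most $2^s(s/N)^j$. Hence the expected number of sets $Y$ of volume $s$ with $e(Y)\ge|Y|+i$ is at most

$$4^s\sum_k\frac{(2N)^k}{k!}\Big(\frac sN\Big)^{k+i}\le30^s\Big(\frac sN\Big)^i. \tag{5}$$

Take $i=\lceil\eta s\rceil$. For small $c$, the sum of (5) over $1\le s\le cn$ tends to zero.

(c) At most $2mn/\Delta$ nodes have degree above $\Delta$. By (a), their $\ell$-neighborhood carries an arbitrarily small fraction of the volume when $\Delta$ is large. Every other node has a ball of volume at most $\Delta^{\ell+2}$. A ball $Y$ that is not a tree has $e(Y)\ge|Y|$. By (5) with $i=0$, the expected number of such sets of bounded volume is $O(1)$.

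(d) We use induction on the size of $T$. Delete a node of in-degree zero, leaving trees $T_1,\dots,T_l$ with $0\le l\le m$. At time $\lfloor n/2\rfloor$, w.h.p. there is a pool of at least $c_1n$ clean copies of each $T_i$. After decreasing $c_1\le1$ and selecting greedily, we may assume that all these copies are disjoint.

During the next $\lfloor c_1n/(2m)\rfloor$ arrivals, at least half of each pool is untouched by new edges. Consider one such arrival. With conditional probability at least some $c_2>0$, its first $l$ edges hit the prescribed nodes of untouched copies of $T_1,\dots,T_l$, and its other edges avoid these copies and the new node. This creates a clean copy of $T$, disjoint from those created earlier.

Let $Z_t$ count the copies so created that have not been hit again by time $t$. Each is hit in one step with probability at most $C/n$, for a constant $C$. Thus $(1-C/n)^{-t}Z_t$ has bounded increments. Its drift is at least $c_2$ during these arrivals and nonnegative afterwards. Azuma's inequality gives $Z_n\ge cn$ w.h.p. □

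### A.2 Subtrees attaining $\pm\Lambda$

Let $T$ be the following tree of depth $k\ge3$. Each of $j$ nodes at depth $1$ sends one edge to the root and $m-1$ edges to children. Each node at depths $2,\dots,k-1$ sends $m$ edges to children. In a clean copy, the root has degree $m+j$, the nodes at depth $1$ have degree $m$, and all others have degree $m+1$.

Put $g_x=h^{\mathrm{depth}(x)}$ on the copy and $g_x=0$ elsewhere, and take $\sigma=1$. By (4), $Hg$ equals $\Lambda(m+\alpha)+j(\Lambda-h)$ at the root and $h(h-\Lambda)\le0$ at depth $1$. It vanishes at depths $2,\dots,k-1$ and equals $mh^{k+1}$ at depth $k$. Hence

$$g^THg\le\Lambda(m+\alpha)+j(\Lambda-h)+j(mh^2)^k,\qquad g^TD_\alpha g\ge\frac j{m^2}\sum_{i=1}^k(mh^2)^i .$$

Either $mh^2=1$, or $mh^2<1$ and $h=\Lambda$. In both cases the ratio of these two bounds tends to zero as $j,k\to\infty$. So for any $\eta>0$ we can fix $T$ such that $g^TAg\ge(\Lambda-\eta)g^TD_\alpha g$.

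Changing the sign of $g$ at odd depths changes the sign of $g^TAg$. On vectors with support of bounded size, the restart term contributes $O(1/n)$ to the Rayleigh quotient. Three disjoint clean copies and the min–max principle now give

$$\hat\lambda_2\ge\hat\lambda_3\ge\Lambda-o(1),\qquad\hat\lambda_n\le-\Lambda+o(1). \tag{6}$$

### A.3 Positivity after a small diagonal correction

We treat two choices of parameters together:

- **Case I:** $\sigma=1$ and $\kappa=\gamma=\alpha$, where $\alpha\le\max\{10,3\sqrt m\}$.
- **Case II:** $\sigma=\pm1$, $\kappa=\Lambda\alpha$ and $\gamma=0$, where $\alpha\ge0$ is arbitrary.

On $G_t$ define

$$w=d+\gamma\underline1,\qquad M=H-\frac\kappa t\underline1\,\underline1^T,\qquad Q_t(f)=f^TMf-(\Lambda-\sigma)\frac{(w^Tf)^2}{w^T\underline1}.$$

In both cases $M\underline1=(\Lambda-\sigma)w$. Therefore $Q_t$ is unchanged when a constant is added to $f$.

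**Lemma A.3** *In both cases there is a random vector $b\ge0$ with $\mathbb E\|b\|_1=o(n)$ such that $Q_n(f)+\sum_xb_xf_x^2\ge0$ for all $f$.*

**Proof.** Fix a large $K$ and a small $\zeta>0$. In this proof, constants $C$ depend only on $m$ and $\alpha$.

At each time $t$ we construct $b\in\mathbb R^t$, with all entries at least $t^{-1/2}$, such that $B_t=Q_t+\mathcal V_b$ is positive definite on $w^\perp$. Let $R$ be the inverse of $B_t$ on $w^\perp$. That is, $R$ is the symmetric matrix whose column $Re_z$ maximizes $2f_z-B_t(f)$ over $f\perp w$. The maximum is $R_{zz}$. Put

$$\Phi_t=\sum_zw_zR_{zz},\qquad\rho_x=\sum_zw_zR_{xz}^2,\qquad\Psi_t=\sum_xw_x\rho_x .$$

On the space of vectors modulo constants, $\Phi_t$ is the trace of $B_t^{-1}\mathcal V_w$ and $\Psi_t$ is the trace of its square. We also maintain

$$\Psi_t\le Kt. \tag{7}$$

At $t=1$ we take $b=1$, so that $\Phi_1=\Psi_1=0$.

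Let $x_1,\dots,x_m$ be the heads of the edges sent by node $t+1$. With probability $1-O(1/t)$, all these edges choose half-edges of $G_t$. Call such a step *ordinary*. Given the past and that the step is ordinary, the $x_i$ are independent with law $d/(2mt)$. Call the step *good* if it is ordinary and

$$B_t(g)\ge(\beta-\zeta)\sum_{i=1}^mg_{x_i}^2+\zeta^{-1}\bar g^{\,2}\qquad\text{for all }g\perp w. \tag{8}$$

Otherwise call it *bad*, and let $\epsilon_t$ be the probability of this event.

*Step 1: $\epsilon_t\to0$ for fixed $K$ and $\zeta$.* Fix $\ell\ge1$ and $L$. Suppose that $\rho_z\le\ell$, and that the ball of radius $\ell$ about $z$ induces a tree and has volume at most $L$. The following estimates are uniform under these conditions as $t\to\infty$.

Let $f=Re_z$, and let $\theta$ be the $b$-weighted mean of $f$. The stationarity equation for $f$ is

$$(Hf)_x-\kappa\bar f+b_x(f_x-\theta)=\mathbf 1(x=z)-\frac{w_x}{w^T\underline1}. \tag{9}$$

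Since $f^TDf\le\rho_z\le\ell$, we have $\bar f=o(1)$ and $\mathcal V_b(f)=f_z-f^TMf=O(1)$. The lower bound on $b$ gives $\mathcal V_b(f)\ge t^{1/2}(\bar f-\theta)^2$, so $\theta=o(1)$. On the ball, (9) shows that $b_x(f_x-\theta)=O(1)$. Hence, on the ball,

$$b_x(f_x-\theta)f_x\ge b_x(f_x-\theta)\theta=o(1).$$

Let $\chi_x=\max\{0,1-\mathrm{dist}(x,z)/\ell\}$. Multiplying (9) by $\chi_x^2f_x$ and summing gives $(\chi^2f)^THf\le f_z+o(1)$. Moreover,

$$(\chi f)^TH(\chi f)-(\chi^2f)^THf=\sigma\sum_{xy\in E}(\chi_x-\chi_y)^2f_xf_y\le\frac{f^TDf}{\ell^2}\le\frac1\ell .$$

Every nonempty subset $Y$ of a tree has $|Y|-e(Y)\ge1$. So Lemma A.1 gives $(\chi f)^TH(\chi f)\ge\beta f_z^2$, and therefore

$$\beta R_{zz}^2\le R_{zz}+1/\ell+o(1).$$

In an ordinary step, (7) gives $\mathbb E\rho_{x_i}\le K$, so $\rho_{x_i}>\ell$ has probability at most $K/\ell$. Apply Lemma A.2(c) and let $t$, then $L$, then $\ell$ tend to infinity. We obtain $R_{x_ix_i}\le1/\beta+o(1)$ in probability. By (7) we also have

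$$\mathbb E R_{x_ix_j}^2\le K/t\quad(i\ne j),\qquad t^{-2}\,\underline1^TR\underline1\le\sqrt{K/t}.$$

Consider the Gram matrix, with respect to $R$, of the vectors $\sqrt{\beta-\zeta}\,e_{x_i}$ and $\zeta^{-1/2}\underline1/t$. Its diagonal entries are at most $1-\zeta/\beta+o(1)$. Its other entries are $o(1)$, using Cauchy–Schwarz for those involving $\underline1$. So w.h.p. its norm is at most $1$, which is equivalent to (8).

*Step 2: adding a node.* For $f\in\mathbb R^{t+1}$, subtract a constant so that the restriction of $f$ to $G_t$ is orthogonal to $w$. Then set

$$y=f_{t+1},\qquad u_i=f_{x_i},\qquad a=\frac1t\sum_{x\le t}f_x,\qquad\xi=(y,u_1,\dots,u_m,a).$$

Let $w'$ be the vector $w$ at time $t+1$. We have $w'^Tf=(m+\gamma)y+\sum_iu_i$ and

$$\frac{(ta+y)^2}{t+1}-ta^2=2ay-a^2+\frac{(y-a)^2}{t+1}.$$

It follows that $Q_{t+1}(f)\ge Q_t(f)+\varphi(\xi)-C\|\xi\|^2/t$, where

$$\varphi(\xi)=\Lambda(m+\alpha)y^2+\Lambda\sum_iu_i^2-2\sigma y\sum_iu_i-2\kappa ay+\kappa a^2 .$$

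Each coordinate of $\xi$ is a difference of two weighted averages of $f$. By Jensen's inequality, $\|\xi\|^2\le\mathcal V_\nu(f)$ for a vector $\nu\ge0$, independent of $f$, with $\|\nu\|_1=4(m+2)$. Put

$$b'=b+(t+1)^{-1/2}e_{t+1}+C\big(t^{-1}+\mathbf 1(\text{bad})\big)\nu,\qquad B'=Q_{t+1}+\mathcal V_{b'} .$$

With $C$ large enough,

$$B'\ge B_t+\varphi(\xi)\ \text{ in a good step},\qquad B'\ge B_t+\|\xi\|^2\ \text{ in a bad step}. \tag{10}$$

By (4),

$$\beta\sum_iu_i^2+\varphi(y,u,0)=h^{-1}\sum_i(u_i-\sigma hy)^2+\beta y^2, \tag{11}$$

which is positive definite in $(y,u)$. So for small $\zeta$, (8) and (10) give $B'\ge\|\xi\|^2/C$ in every step. Also $B'\ge B_t$ when $\xi=0$. Hence $B'$ is positive definite modulo constants.

*Step 3: the change of potential.* Let $\Phi'$ be the trace of $B'^{-1}\mathcal V_{w'}$. With the normalization of Step 2,

$$\mathcal V_{w'}(f)\le\sum_{z\le t}w_zf_z^2+C\|\xi\|^2 .$$

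For a linear functional $l$, the trace of $B'^{-1}l^2$ is $\sup_f(2l(f)-B'(f))$. Since $B'\ge\|\xi\|^2/C$, we get

$$\Phi'\le C+\sum_{z\le t}w_z\sup_f\big(2f_z-B'(f)\big). \tag{12}$$

In a bad step, (10) gives $\Phi'\le\Phi_t+C$.

Consider a good step. Fix $z$, and put $v=Re_z$ and $v_i=v_{x_i}$. We have $2f_z-B_t(f)=R_{zz}-B_t(f-v)$. By (8) and (10), the supremum in (12) is at most

$$R_{zz}-\min_\xi\Big[(\beta-\zeta)\sum_i(u_i-v_i)^2+\zeta^{-1}(a-\bar v)^2+\varphi(\xi)\Big].$$

Because (11) is positive definite, replacing $\beta-\zeta$ by $\beta$ and imposing $a=\bar v$ changes this minimum by at most $C\zeta(\sum_iv_i^2+\bar v^2)$. After that replacement, minimization over $u$ and then $y$ gives

$$\beta\Lambda h\sum_iv_i^2+\kappa\bar v^2-\frac1\beta\Big(\sigma h\beta\sum_iv_i+\kappa\bar v\Big)^2 .$$

As $\Lambda\ge h$, this is at least $-X_z$, where

$$X_z=\frac1\beta\Big(\sigma h\beta\sum_iv_i+\kappa\bar v\Big)^2-\beta h^2\sum_iv_i^2-\kappa\bar v^2 .$$

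The terms $v_i^2$ cancel in $X_z$.

Let $\mathbb E_t$ denote expectation given the past and that the step is ordinary. Since $v\perp w$, we have $\mathbb E_t\sum_iv_i=-\gamma\bar v/2$. By independence the variance terms cancel, and

$$\mathbb E_tX_z\le\Big[\frac1\beta\Big(\kappa-\frac{\sigma h\beta\gamma}2\Big)^2-\kappa\Big]\bar v^2 .$$

We claim that the bracket is nonpositive. This is clear for $\alpha=0$. In Case II it follows from $\kappa=\Lambda\alpha\le\beta$. In Case I with $\alpha>0$, it is equivalent to

$$\frac{\alpha h(1+\Lambda h)^2}{1-\Lambda h}\le4. \tag{13}$$

Put $r=\sqrt{1+\alpha}$, so that $h\le1/r$ and $\Lambda h\le1/r^2$. The left side of (13) is then at most $r+2/r+1/r^3$. This convex function equals $4$ at $r=1$ and is less than $4$ at $r=\sqrt{11}$, which settles $\alpha\le10$. If $10<\alpha\le3\sqrt m$, then $\alpha h\le3$ and $\Lambda h\le1/11$. The left side is then at most $3\cdot144/110<4$. This proves the claim.

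Thus $X=\sum_zw_zX_z$ satisfies $\mathbb E_tX\le0$. By (7) and Jensen's inequality,

$$\sum_zw_z\big(\overline{Re_z}\big)^2\le\frac1t\sum_x\rho_x\le K .$$

Since $X_z$ has no terms $v_i^2$, Cauchy–Schwarz gives

$$|X|\le C\Big(\sum_{i\ne j}\sqrt{\rho_{x_i}\rho_{x_j}}+\sum_i\sqrt{K\rho_{x_i}}+K\Big).$$

Independence and $\mathbb E_t\rho_{x_i}\le K$ yield $\mathbb E_tX^2\le CK^2$. Removing the ordinary steps that are bad and applying Cauchy–Schwarz once more gives $\mathbb E[X\mathbf 1(\text{good})]\le CK\sqrt{\epsilon_t}$. Altogether,

$$\mathbb E[\Phi'-\Phi_t]\le C+CK\big(\zeta+\sqrt{\epsilon_t}\big). \tag{14}$$

*Step 4: restoring (7).* Replace $b'$ by $b'+sw'$ and increase $s$ from zero. An increase of $s$ by $s'$ raises the form by at least $s'\mathcal V_{w'}$. Hence $d\Phi/ds\le-\Psi$, and $\Psi\to0$ as $s\to\infty$. Stop at the first value $s_{t+1}\ge0$ at which $\Psi\le K(t+1)$. This defines $b$ at time $t+1$, and

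$$K(t+1)s_{t+1}\le\Phi'-\Phi_{t+1}.$$

Sum over $t$, using (14), $\Phi_1=0$ and $\Phi_n\ge0$. By Step 1,

$$\mathbb E\sum_{t=2}^nts_t\le Cn(K^{-1}+\zeta)+o(n).$$

Step 4 adds total mass $(2m+\gamma)\sum_tts_t$ to $b$. Step 2 adds expected total mass at most $C\sqrt n+C\sum_{t<n}\epsilon_t=o(n)$. So at time $n$,

$$\mathbb E\|b\|_1\le Cn(K^{-1}+\zeta)+o(n),\qquad Q_n(f)+\sum_xb_xf_x^2\ge B_n(f)\ge0 .$$

Letting $K\to\infty$ and $\zeta\to0$ sufficiently slowly with $n$ proves the lemma. □

### A.4 Removing the correction

**Lemma A.4** *In Cases I and II, on $G_n$, we have $f^TMf\ge-o(1)\,f^TD_\alpha f$ uniformly over $f\perp w$.*

**Proof.** Fix $\eta>0$ and $\ell\ge1$. Take $b$ from Lemma A.3 and let $S=\{x:b_x>\eta\}$. Then $|S|=o(n)$. By Lemma A.2(a), the $\ell$-neighborhood $S_\ell$ of $S$ has volume $o(n)$.

Let $f\perp w$ with $f^TD_\alpha f=1$. Put

$$\psi_x=\frac\pi2\min\{1,\mathrm{dist}(x,S)/\ell\},\qquad g_x=f_x\cos\psi_x,\qquad g'_x=f_x\sin\psi_x .$$

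Then

$$g^THg+g'^THg'-f^THf=2\sigma\sum_{xy\in E}\big(1-\cos(\psi_x-\psi_y)\big)f_xf_y\le\frac2{\ell^2}.$$

The vector $g$ is supported on $S_\ell$. Lemmas A.1 and A.2(b) give $g^THg\ge-\beta\eta\,g^TDg\ge-\beta\eta$ w.h.p.

The vector $f-g'$ is also supported on $S_\ell$. By Cauchy–Schwarz, $\underline1^T(f-g')$ and $w^Tg'=w^T(g'-f)$ are $o(\sqrt n)$, while $|\underline1^Tf|\le\sqrt n$. Since $g'$ vanishes on $S$, Lemma A.3 gives

$$g'^THg'-\frac\kappa n(\underline1^Tf)^2=Q_n(g')+o(1)\ge-\eta-o(1).$$

Therefore $f^TMf\ge-(1+\beta)\eta-2/\ell^2-o(1)$, uniformly in $f$. As $\eta$ and $\ell$ are arbitrary, the lemma follows. □

### A.5 Completion of the proof

In Case I, Lemma A.4 says that

$$f^T\Big(A+\frac\alpha n\underline1\,\underline1^T\Big)f\le(\Lambda+o(1))\,f^TD_\alpha f\qquad\text{for all }f\perp D_\alpha\underline1 .$$

Thus $\hat\lambda_2\le\Lambda+o(1)$. Together with (6), this proves (a).

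For (b), let $A_0=A-dd^T/(2mn)$. Given $f$, subtract its degree-weighted mean to obtain $g\perp d$. Then $g^TAg=f^TA_0f$, $g^TDg\le f^TDf$ and $g^TD_\alpha g\le(1+\alpha)g^TDg$. Lemma A.4 in Case II, with both signs of $\sigma$, gives

$$|f^TA_0f|\le\Lambda\big(g^TDg+\alpha\mathcal V_{\underline1}(f)\big)+o(1)\,g^TD_\alpha g\le(\Lambda+o(1))\,f^TD_\alpha f .$$

So the symmetric matrix $D_\alpha^{1/2}\hat PD_\alpha^{-1/2}$ is within $\Lambda+o(1)$, in operator norm, of

$$Z=D_\alpha^{-1/2}\Big(\frac{dd^T}{2mn}+\frac\alpha n\underline1\,\underline1^T\Big)D_\alpha^{-1/2}.$$

The matrix $Z$ is positive semidefinite, has rank at most two, and is similar to a stochastic matrix. Its largest eigenvalue is $1$, and its second is

$$\mathrm{tr}\,Z-1=\frac\alpha{2m}\Big(\frac1n\sum_x\frac{2m+\alpha}{d_x+\alpha}-1\Big)\longrightarrow\frac\alpha{2m}\Big(\sum_kp_k\frac{2m+\alpha}{k+\alpha}-1\Big)=\mu_m(\alpha).$$

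The last equality uses $\sum_kkp_k=2m$. Weyl's inequalities now give

$$|\hat\lambda_2-\mu_m(\alpha)|\le\Lambda+o(1),\qquad\hat\lambda_3\le\Lambda+o(1),\qquad\hat\lambda_n\ge-\Lambda-o(1).$$

Together with (6), this proves (b). □
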